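# NEAR-OPTIMAL MULTILEVEL METAMODELING FOR EVERY FINITE CLASS OF SAMPLE PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilevel Monte Carlo (MLMC) metamodeling is usually analyzed under smoothness assumptions on the simulation output. We allow an arbitrary known finite class of sample paths on a finite parameter set, and we count only simulation evaluations as cost. For every class, every budget and every $L^p$ norm with $1\le p\le\infty$, we determine the minimax error up to logarithmic factors and constants depending on $p$. The answer is expressed through the error of reconstructing one sample path. For $p\le2$, MLMC is nearly optimal with suitable, possibly nonlinear, levels fixed in advance. For every $p>2$, fixed levels can lose a power of the budget, and a new procedure that steers its levels by past corrections is nearly optimal. For indicator outputs, uniform accuracy $\varepsilon$ costs $V\varepsilon^{-2}+Q\varepsilon^{-1}$, up to factors polylogarithmic in $1/\varepsilon$ and the number of parameter values. Here $V$ is the Vapnik-Chervonenkis dimension of the class and $Q$ is the cost of identifying one path.

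## 1 INTRODUCTION

A metamodel estimates the expected output of a stochastic simulation as a function of its parameters. With common random numbers, each replication defines a whole function of the parameters, called a sample path. The experimenter chooses how many paths to generate and where to evaluate each of them. MLMC approximates many paths coarsely and corrects the result with a few accurately approximated ones.

The method was developed for parametric integration of differentiable functions by Heinrich and Sindambiwe (1999). Giles (2008) introduced it for stochastic differential equations and gave its standard complexity theorem. Rosenbaum and Staum (2013, 2017) brought it to simulation metamodeling and replaced differentiability by Hölder or Lipschitz continuity. Kirchner et al. (2026) give recent upper bounds in Banach spaces. Lower bounds for parametric integration are known for particular smoothness classes (Heinrich and Sindambiwe 1999; Daun and Heinrich 2014; Heinrich 2023).

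Simulation outputs often have other kinds of structure, such as monotonicity, convexity, sparsity or threshold behavior. This raises two questions. Which property of the sample paths determines the cost of metamodeling? Can some structure make a different method much better than MLMC?

Theorem 1 answers both questions, up to logarithmic factors, for every finite class of paths on a finite parameter set. The factors do not depend on the class. They depend on the number of parameter values only for the uniform norm.

For mean integrated squared error (MISE), and for all $L^p$ errors with $p\le2$, MLMC with the right levels is nearly optimal. A level here may be nonlinear and may choose its design points sequentially within a replication. For $p>2$, the optimal error has two terms, one for the variance of reconstruction errors and one for their rare large values. We attain it by letting earlier replications determine where later ones are reconstructed accurately. Theorem 3 shows that adapting only the sample sizes of a few fixed levels is not enough.

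The closest earlier result is due to Heinrich (2024; see also 2023). For row means of matrices in a discrete Lebesgue ball, he found a two-term error rate and a polynomial advantage of adaptive algorithms. Our result shows that a two-term law holds for arbitrary finite classes of paths.

Several tools are borrowed. Hiding one input among independent copies is the direct sum argument of query complexity (Jain et al. 2010; see also Ben-David and Blais 2020). Query access to each sample is also the model of Goldreich and Ron (2022). We randomize levels as in Rhee and Glynn (2015). The steering rule combines the polynomial weights of online learning (Cesa-Bianchi and Lugosi 2003) with a moment bound of the type proved by Rosenthal (1970).

Section 2 describes the setting and Section 3 constructs the levels. Section 4 states the main theorem and proves the lower bounds for $p\ge2$. Section 5 gives the procedure and the corresponding upper bounds. Section 6 treats indicator outputs and compares steered and fixed levels. The Appendix covers $p<2$.

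## 2 SETTING

Let $\Theta$ be a set of $m$ parameter values with a probability measure $\nu$. Let $F$ be a known, nonempty, finite set of real functions on $\Theta$. Both sets may be arbitrarily large. The simulation output $Y$ is a random element of $F$ whose law $P$ is unknown and unrestricted. We want to estimate the response surface $\mu(\theta)=\mathbb E[Y(\theta)]$.

A *procedure* has access to independent replications $Y_1,Y_2,\ldots$ and pays one unit for each value $Y_i(\theta)$. It may randomize, choose each pair $(i,\theta)$ from all previous results, and return any estimate $\hat\mu$. It has *budget* $N\ge1$ if its expected cost is at most $N$ under every $P$. Other computation is free.

Write $\|\cdot\|_p$ for the norm of $L^p(\nu)$. For a random function $Z$, put
$$[Z]_p=\big(\mathbb E\|Z\|_p^p\big)^{1/p}\quad(1\le p<\infty),\qquad [Z]_\infty=\big(\mathbb E\max_\theta Z(\theta)^2\big)^{1/2}.$$
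When $p=\infty$ we take $\nu$ uniform. The minimax error is
$$\mathcal E_N=\inf_{\text{budget }N}\ \sup_P\ [\hat\mu-\mu]_p .$$
For $p=2$, its square is the minimax MISE. The letters $c$ and $C$ denote positive universal constants.

We compare metamodeling with the reconstruction of one path. A *rule* $A$ evaluates a single $f\in F$ at points chosen sequentially, possibly at random, and returns a function $A(f)$. Its *residual* is $R=f-A(f)$. We may assume that it never repeats a point and that its values lie between the extreme values occurring in $F$.

For real $n\ge0$, let $\mathcal A(n,P)$ be the set of rules whose expected cost is at most $n$ when $f$ has law $P$. Define
$$r(n,M)=\sup_P\ \inf_{A\in\mathcal A(n,P)}\frac1M\Big[\Big(\sum_{j=1}^MR_j^2\Big)^{1/2}\Big]_p,\qquad \Lambda_N=\max_{1\le M\le4N}r(N/M,M),\tag{1}$$
where $M$ is an integer and the $R_j$ are independent copies of the residual. Thus $r(n,M)$ measures the fluctuation of an average of $M$ residuals, for a rule designed with knowledge of $P$.

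For $p\ge2$ there is a simpler description. Call $w\ge0$ a *weight* if $\|w\|_{p/(p-2)}\le1$. The exponent is $\infty$ for $p=2$ and $1$ for $p=\infty$. Put
$$a_n^2=\sup_{P,w}\ \inf_{A\in\mathcal A(n,P)}\mathbb E\int wR^2\,d\nu,\qquad b_n=\sup_P\ \inf_{A\in\mathcal A(n,P)}[R]_p,$$
and
$$\Gamma_N=\sup_{M\ge1}\ \max\Big\{\frac{a_{N/M}}{M^{1/2}},\ \frac{b_{N/M}}{M^{1-1/p}}\Big\}.\tag{2}$$
Hölder's inequality gives $a_n\le b_n$, with equality for $p=2$. For $p>2$ the two can be far apart, because the rule in $a_n$ is told where accuracy matters.

**Example 1** Let $\Theta=\{1,\ldots,m\}$ index increasing service rates, with uniform $\nu$. Let $Y(\theta)$ indicate that a simulated day meets both a waiting time target and a utilization target. Suppose that, on each replication, the first target becomes easier and the second harder as $\theta$ grows. Then $F$ consists of the indicators of intervals, including the empty one.

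An interval may be a single point, so confirming that a path is zero takes $m$ evaluations. Averaging complete paths gives uniform accuracy $\varepsilon$ at a cost of about $m\varepsilon^{-2}$. We will see that the optimal cost is $\varepsilon^{-2}+m\varepsilon^{-1}$, up to logarithmic factors.

## 3 MULTILEVEL METHOD

Given $N$, set
$$L=\lceil\log_2(2N)\rceil,\qquad M_\ell=2^{L-\ell},\qquad n_\ell=N/M_\ell\qquad(0\le\ell\le L).$$
Then $M_L=1$, $M_0\le4N$ and $n_0\le1/2$. Level $\ell$ will be a rule whose cost is of order $n_\ell$. The rules in (1) and (2) depend on $P$, and the following form of the minimax theorem removes that dependence.

**Lemma 1** Let $\{h_A\}$ be a family of continuous concave functions on the simplex of laws on $F$, and let $\tau$ be a real number. Suppose that for every $P$ some member satisfies $h_A(P)<\tau$. Then a finite convex combination of members is smaller than $\tau$ at every $P$.

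*Proof.* By compactness, finitely many of the open sets $\{h_A<\tau\}$ cover the simplex. For these members, $\max_P\min_i h_i(P)<\tau$. The function $\sum_i\alpha_ih_i(P)$ is continuous, linear in the probability vector $\alpha$ and concave in $P$. Hence the maximum and minimum may be interchanged (Sion 1958). □

When $h_A$ is a positive combination of expected costs and losses, the convex combination is realized by one randomized rule. Taking $P$ to be a point mass then gives a bound for each path.

**Lemma 2** Let $2\le p<\infty$, fix $f_0\in F$, and let $\lambda$ exceed all terms of (2) with $M\le4N$. For each weight $w$ and each $0\le\ell\le L$ there is a rule $A_\ell^w$ that, on every $f\in F$, has expected cost at most $8n_\ell$ and a residual satisfying
$$\mathbb E\int wR^2\,d\nu\le16\lambda^2M_\ell,\qquad \mathbb E\|R\|_p^p\le(4\lambda)^pM_\ell^{p-1}.\tag{3}$$
Moreover, $A_0^w$ always returns $f_0$, and $A_L^w=A_L$ does not depend on $w$.

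*Proof.* Let $\ell\ge1$ and fix $P$. There are two rules in $\mathcal A(n_\ell,P)$, one with $\mathbb E\int wR^2d\nu\le\lambda^2M_\ell$ and one with $\mathbb E\|R\|_p^p\le\lambda^pM_\ell^{p-1}$. Run both and return the conditional mean of $f$ under $P$ given the observed values. Return $f_0$ if these values have probability zero.

The conditional mean minimizes the squared error at each point. By Jensen's inequality and the triangle inequality, it at most doubles the $L^p$ error. The combined rule therefore satisfies, under $P$,
$$\frac{\mathbb E[\text{cost}]}{2n_\ell}+\frac{\mathbb E\int wR^2d\nu}{\lambda^2M_\ell}+\frac{\mathbb E\|R\|_p^p}{(2\lambda)^pM_\ell^{p-1}}<4 .$$
Lemma 1 gives one rule with this bound on every path, which implies (3) and the cost bound.

For $\ell=L$, use the rule obtained for $w\equiv1$. It satisfies (3) for every weight because $\int wR^2d\nu\le\|R\|_p^2$ and $M_L=1$.

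For $\ell=0$, let $P$ be uniform on $\{f,f_0\}$. A rule of expected cost at most $1/2$ makes no evaluation with probability at least $1/2$. This event, and the output on it, are independent of the path. Convexity gives
$$a_{n_0}^2\ge\tfrac18\int w(f-f_0)^2d\nu,\qquad b_{n_0}^p\ge2^{-p-1}\|f-f_0\|_p^p .$$
So the constant rule $f_0$ satisfies (3). □

These rules have finitely many possible outputs, so choosing $w$ from past outputs raises no measurability issue. For every weight,
$$f_0+\sum_{\ell=1}^L\mathbb E\big[A_\ell^w(Y)-A_{\ell-1}^w(Y)\big]=\mathbb E[A_L(Y)].\tag{4}$$
The right side does not depend on $w$. We can therefore change the intermediate levels during the experiment without changing the bias. The next lemma shows how to use this freedom.

**Lemma 3** Let $q=p/2\in[1,\infty)$. Let $\xi_1,\ldots,\xi_T$ be nonnegative random functions adapted to a filtration $(\mathcal F_t)$, and let $G_t=\xi_1+\cdots+\xi_t$. Define
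$$w_t=\big(G_{t-1}/\|G_{t-1}\|_q\big)^{q-1},\tag{5}$$
with $w_t\equiv1$ if $q=1$ or $\|G_{t-1}\|_q=0$. Then $w_t$ is a weight. If $\mathbb E[\int w_t\xi_t\,d\nu\mid\mathcal F_{t-1}]\le v$ and $\mathbb E\int\xi_t^q\,d\nu\le\beta$ for every $t$, then
$$\big[G_T^{1/2}\big]_p^2\le6q\big(Tv+(T\beta)^{1/q}\big).$$

*Proof.* Direct calculation gives $\|w_t\|_{q/(q-1)}=1$. For $g,x\ge0$, considering $x\le g/q$ and $x>g/q$ separately gives
$$(g+x)^q-g^q\le qx(g+x)^{q-1}\le3q\,g^{q-1}x+(2q)^qx^q .$$
Put $z=\mathbb E\int G_T^q\,d\nu$. By (5) and Jensen's inequality,
$$\mathbb E\int G_{t-1}^{q-1}\xi_t\,d\nu\le v\,\mathbb E\|G_{t-1}\|_q^{q-1}\le vz^{1-1/q}.$$
Summing over $t$ yields $z\le3qTvz^{1-1/q}+(2q)^qT\beta$. One of the two terms is at least $z/2$, and either case gives the stated bound on $z^{1/q}$. □

The point of the lemma is that each step needs a small variance only for the current weight.

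## 4 COMPUTATIONAL COMPLEXITY

**Theorem 1** Let $\Theta$ and $F$ be finite, let $N\ge1$, and let $L=\lceil\log_2(2N)\rceil$.

1. If $1\le p<2$, then
$$cL^{-1/2}\Lambda_N\le\mathcal E_N\le CL^{3/2}\Lambda_N .$$
2. If $2\le p<\infty$, then
$$\tfrac14\Gamma_N\le\mathcal E_N\le Cp^{3/2}L\,\Gamma_N\qquad\text{and}\qquad cp^{-1/2}\Lambda_N\le\mathcal E_N\le Cp^{3/2}L\,\Lambda_N .$$
3. If $p=\infty$, then
$$\tfrac14\Gamma_N\le\mathcal E_N\le C\log^{7/2}(2mN)\,\Gamma_N .$$

The upper bounds come from the multilevel procedure of Section 5. For $p\le2$, its levels are chosen before any simulation is run.

For MISE, the theorem contains a converse to the MLMC complexity theorem. Suppose that some procedure has budget $N$ and worst-case MISE at most $\varepsilon^2$. Lemma 2 with $\lambda=5\varepsilon$ then gives levels of cost at most $8n_\ell$ and mean integrated squared residual at most $400\varepsilon^2N/n_\ell$. So any efficient method implies the existence of an efficient multilevel hierarchy.

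The smooth case is recovered by interpolation. Consider bounded paths on a regular grid in $[0,1]^d$ with a common Hölder exponent $\zeta$ and a common Hölder constant. Then $b_n=\mathscr O(\min\{1,n^{-\zeta/d}\})$, and so $\Gamma_N=\mathscr O(N^{-\min\{1/2,\zeta/d\}})$.

*Proof of the lower bounds for $p\ge2$.* Take a procedure with budget $N$ and worst-case error at most $\varepsilon$. Fix $P$ and $M$. The construction below is valid for all $p\ge1$ and is used again in the Appendix.

Draw $f_1,\ldots,f_M$ independently from $P$. Run the procedure on the simulation that picks a uniform label $j$ for each replication and returns $f_j$. Its response surface is $\mu=M^{-1}\sum_jf_j$.

Let $\mathcal T$ record the procedure's own randomness, all labels and all observed values. Once the randomness and labels are fixed, the tuples that produce a given list of observations form a product set. Hence the $f_j$ are conditionally independent given $\mathcal T$. Put
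$$\bar f_j=\mathbb E[f_j\mid\mathcal T],\qquad S=\Big(\sum_j(f_j-\bar f_j)^2\Big)^{1/2}.$$

Let $(f'_j)$ be a conditionally independent copy of $(f_j)$. The differences $f_j-f'_j$ are conditionally independent and symmetric. Khintchine's inequality for random signs states that $(\sum x_j^2)^{1/2}\le2\,\mathbb E|\sum\pm x_j|$. Together with Jensen's inequality it gives, for $1\le p<\infty$,
$$[S]_p\le\Big[\Big(\sum_j(f_j-f_j')^2\Big)^{1/2}\Big]_p\le2\Big[\sum_j(f_j-f'_j)\Big]_p\le4M\varepsilon.\tag{6}$$
The last step holds because both $\sum f_j$ and $\sum f'_j$ are within $M\varepsilon$ of $M\hat\mu$ in this norm.

Now define a rule $A$. On input $f$, it draws a uniform index $I$, sets $f_I=f$, and generates the other paths from $P$. It runs the experiment above and returns $\bar f_I$. Only evaluations of $f_I$ cost anything. When $f$ has law $P$, the index $I$ is independent of the experiment, so $A\in\mathcal A(N/M,P)$.

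Let $2\le p<\infty$. At each point, the residual of $A$ satisfies $M\mathbb ER^2=\mathbb ES^2$ and $M\mathbb E|R|^p\le\mathbb ES^p$. By (6),
$$\|\mathbb ER^2\|_{p/2}\le16M\varepsilon^2,\qquad \mathbb E\|R\|_p^p\le(4\varepsilon)^pM^{p-1}.\tag{7}$$
Since $P$ and $M$ were arbitrary, Hölder's inequality gives $\Gamma_N\le4\varepsilon$. Applying Lemma 3 to $M$ independent copies of $R^2$, with $v$ and $\beta$ taken from (7), gives $\Lambda_N\le10\sqrt p\,\varepsilon$.

Let $p=\infty$. For a weight $w$, the argument for $p=2$ with the measure $w\,d\nu$ gives $a_{N/M}\le4\sqrt M\varepsilon$. If the rule instead returns $M\hat\mu-\sum_{j\ne I}f_j$, its residual is $M(\mu-\hat\mu)$. Thus $b_{N/M}\le M\varepsilon$, and again $\Gamma_N\le4\varepsilon$. □

## 5 THE PROCEDURE

For $2\le p<\infty$, the procedure uses the rules of Lemma 2.

1. **Initialization.** Set $T=2^L$, $G_0=0$ and $t=1$. Set $\rho_\ell=2^{-\ell}/(12L)$ for $1\le\ell\le L$.
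2. **Steering.** Compute $w_t$ from (5).
3. **Level selection.** Choose level $\ell$ with probability $\rho_\ell$. With the remaining probability, set $X_t=0$ and go to step 5.
4. **Sampling.** Run $A_\ell^{w_t}$ and $A_{\ell-1}^{w_t}$ on the same new replication $Y$, and set
$$X_t=\big(A_\ell^{w_t}(Y)-A_{\ell-1}^{w_t}(Y)\big)/\rho_\ell .$$
5. **Update.** Set $G_t=G_{t-1}+X_t^2$. If $t<T$, increase $t$ and return to step 2.
6. **Estimation.** Return $\hat\mu=f_0+T^{-1}\sum_tX_t$.

Step 2 directs accuracy to the parameter values where large corrections have accumulated. For $p=2$ it always returns $w_t\equiv1$. For $p<2$ it is omitted, and the levels are those constructed in the Appendix.

Since $T\rho_\ell=M_\ell/(12L)$, the expected cost is at most
$$\sum_{\ell=1}^LT\rho_\ell\,(8n_\ell+8n_{\ell-1})=N.\tag{8}$$

*Proof of the upper bounds for $2\le p<\infty$.* By (4), the conditional mean of $X_t$ given the past is the fixed function $\bar X=\mathbb E[A_L(Y)]-f_0$. By (3), the bias of $\hat\mu$ has norm at most $4\lambda$.

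The difference $D_\ell=A_\ell^w(Y)-A_{\ell-1}^w(Y)$ is a difference of two residuals. Hence
$$\mathbb E\int wD_\ell^2\,d\nu\le96\lambda^2M_\ell,\qquad \mathbb E\|D_\ell\|_p^p\le(12\lambda)^pM_\ell^{p-1}.$$
Because $M_\ell/\rho_\ell=12LT$, Lemma 3 applies to $\xi_t=X_t^2$ with
$$v=96\lambda^2L\,(12LT),\qquad \beta=(12\lambda)^pL\,(12LT)^{p-1}.$$
It gives $[G_T^{1/2}]_p\le C\sqrt p\,LT\lambda$.

Burkholder (1988) proved that, for $p\ge2$, the $L^p$ norm of a sum of real martingale differences $d_t$ is at most $p-1$ times that of $(\sum d_t^2)^{1/2}$. Apply this at each $\theta$ and integrate. Since $T\bar X^2\le\mathbb EG_T$ pointwise,
$$\Big[\sum_t(X_t-\bar X)\Big]_p\le p\Big(\big[G_T^{1/2}\big]_p+\sqrt T\,\|\bar X\|_p\Big)\le2p\big[G_T^{1/2}\big]_p .$$
Therefore
$$[\hat\mu-\mu]_p\le Cp^{3/2}L\lambda.\tag{9}$$

Any $\lambda>\Gamma_N$ is allowed in Lemma 2. So is any $\lambda>\Lambda_N$. Indeed, $\mathbb E(\sum_jR_j^2)^{p/2}$ is at least both $(M\mathbb ER^2)^{p/2}$ and $M\mathbb E|R|^p$, so each term of (2) is at most $r(N/M,M)$. □

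*Proof of the upper bound for $p=\infty$.* Run the procedure with the finite exponent $p=2+\ln(4mN)$. Superscripts will indicate the norm in use. We have $\|g\|_\infty\le e\|g\|_p$ and $a_n^{(p)}\le a_n^{(\infty)}$. Also $M^{1/p}\le e$ for $M\le4N$.

Let $n>0$ and $b>b_n^{(\infty)}$. Apply Lemma 1 to $\mathbb E[\text{cost}]/n+\mathbb E\|R\|_\infty^2/b^2$. It gives a rule such that, on every path,
$$\mathbb E[\text{cost}]\le3n,\qquad \mathbb E\|R\|_\infty^2\le3b^2.\tag{10}$$
Take the pointwise median of $k=2\lceil p\rceil$ independent runs. Its uniform error exceeds $u$ only if that of at least half the runs does. This has probability at most $2^k(3b^2/u^2)^{k/2}$.

Integrating the tail gives $b^{(p)}_{3kn}\le5b_n^{(\infty)}$. Consequently,
$$b^{(p)}_{N/M}\le5\,b^{(\infty)}_{N/(3kM)}\le15kM\,\Gamma_N^{(\infty)}.$$
Every $\lambda>Cp\,\Gamma_N^{(\infty)}$ is thus allowed in (9), which proves part 3. □

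The levels come from a minimax argument. We do not claim that they can be computed efficiently for every class.

## 6 INDICATOR OUTPUTS AND COMPARISON WITH FIXED LEVELS

Suppose that the paths take values in $\{0,1\}$, so that $\mu(\theta)$ is a probability. Let $V$ be the Vapnik-Chervonenkis dimension of $F$, the largest size of a subset of $\Theta$ on which $F$ realizes all binary patterns. Let $Q$ be the least number of evaluations with which a randomized rule identifies every $f\in F$ with probability at least $2/3$.

We use a theorem of Haussler et al. (1994). From the values of $f\in F$ at $k$ independent points with any common distribution, one can predict its value at a new such point with error probability at most $2V/(k+1)$. Sampling in proportion to $w\,d\nu$, or from $\nu$, gives
$$a_n^2\le2V/n,\qquad\text{and}\qquad b_n^p\le2V/n\quad\text{for }p<\infty.\tag{11}$$

**Corollary 2** Let $F\subseteq\{0,1\}^\Theta$ have at least two members, and let $p=\infty$. Put $\eta_N=\min\{1,\sqrt{V/N}+Q/N\}$. Then
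$$c\,\eta_N\le\mathcal E_N\le C\log^{7/2}(2mN)\,\eta_N .$$

*Proof.* By Theorem 1, it suffices to show that $c\eta_N\le\Gamma_N\le C\eta_N$.

Repeat the identification $k=\lfloor n/Q\rfloor$ times and return the most frequent answer. Hoeffding's inequality gives $b_n^2\le e^{-k/18}$, so $b_n\le CQ/n$. With (11) and $a_n\le b_n\le1$, this proves the upper bound.

For the lower bound, let $w\,d\nu$ be uniform on a set of $V$ points on which all patterns occur. Let $P$ make all patterns equally likely. Given a rule's randomness, its possible lists of answers form a binary prefix code. They therefore carry at most $n$ bits if the expected cost is $n$.

For $n\le V/2$, the average conditional entropy of the $V$ values is then at least half a bit. A bit with mean $u$ has entropy at most $2\sqrt{u(1-u)}$. Hence $a_n\ge1/4$.

Next suppose that $b_n<1/10$. Round the output of the rule in (10), and abort it if it attempts more than $15n$ evaluations. It fails to identify the path with probability at most $0.12+0.2<1/3$, so $Q\le15n$. Thus $b_n\ge1/10$ whenever $n\le Q/16$.

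Taking $M=\lceil2N/V\rceil$ and $M=\lceil16N/Q\rceil$ in (2) completes the proof. □

We now return to Example 1, where $V\le2$. To distinguish the zero path from each single-point path, a rule must visit each point with probability at least $1/3$ when run on the zero path. Hence $m/3\le Q\le m$, which gives the cost announced in Section 2.

Say that a procedure has $J$ *fixed levels* if it selects $J$ rules in advance, possibly at random, and runs one of them with fresh randomness on each new replication. It may use all previous data to decide which rule to run and when to stop. Its final estimate may be any function of the observed values. This includes MLMC with at most $J$ prescribed levels and sequentially estimated sample sizes. It also includes our procedure for $p\le2$, with $J=L$.

**Theorem 3** In Example 1, let $2<p\le\infty$ and $N\ge m^2$. Then $\Gamma_N\le2N^{-1/2}$. However, every procedure with $J$ fixed levels and budget $N$ has worst-case error at least
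$$c\,m^{1/2-1/p}(JN)^{-1/2}.$$

At $N=m^2$, logarithmically many fixed levels therefore lose a factor $N^{1/4-1/(2p)}$ against the steered procedure, up to logarithms.

*Proof.* Put $n=N/M$. By (11), $a_nM^{-1/2}\le2N^{-1/2}$. If $n\ge m$, then $b_n=0$. If $n<m$, then (11), or $b_n\le1$ when $p=\infty$, gives
$$b_nM^{1/p-1}\le2n^{1-2/p}N^{1/p-1}\le2N^{-1/2}.$$

For the lower bound, put $\delta=\sqrt{m/(192JN)}\le1/4$. Under $P_i$, the path is the indicator of $\{i\}$ with probability $1/2$ and is zero otherwise. Under $P_i'$, that probability is $1/2+\delta$.

When rule $j$ is run on the zero path, let $c_j$ be its expected cost and $h_{ji}$ its probability of visiting $i$. Then $\sum_ih_{ji}\le c_j$. Rules with $c_j=0$ observe nothing and can be ignored.

Choose $i$ uniformly. By Markov's inequality, with probability at least $1/2$ over $i$ and the list of rules, both of the following hold:

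- $\sum_jh_{ji}/c_j\le4J/m$;
- the conditional expected cost under $P_i$ is at most $4N$.

Fix such an outcome, and let $u_j$ be the expected number of uses of rule $j$ under $P_i$. Each use costs at least $c_j/2$ on average, so $\sum_ju_jc_j\le8N$.

A rule sees only zeros until it visits $i$, so whether it visits $i$ is independent of the path. A visit reveals one Bernoulli variable, whose relative entropy between the two laws is $-\frac12\ln(1-4\delta^2)\le3\delta^2$. By the chain rule, the relative entropy of the whole experiment is at most
$$3\delta^2\sum_ju_jh_{ji}\le96\delta^2JN/m=1/2 .$$

Pinsker's inequality bounds the total variation distance by $1/2$. The average of $\mathbb E|\hat\mu(i)-\mu(i)|$ under the two laws is then at least $\delta/4$. Without the conditioning it is at least $\delta/8$. Finally, $\|g\|_p\ge m^{-1/p}|g(i)|$. □

The logarithm in Theorem 1 cannot be removed for MISE.

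**Proposition 4** Let $p=2$, $m=N\ge2$, $F=\{0,1\}^m$ and $\nu(i)\propto i^{-2}$. Then $\Gamma_N\le CN^{-1/2}$ and $\mathcal E_N\ge cN^{-1/2}\log N$.

*Proof.* Evaluating the first $\lfloor n\rfloor$ points gives $a_n^2=b_n^2\le C/n$, which proves the first claim.

For the second, draw the means $\mu(i)$ independently and uniformly from $[0,1]$, and make the coordinates of $Y$ independent given these means. Suppose that point $i$ is evaluated on $N_i$ replications, and let $\bar\mu_i$ be its posterior mean. The posterior is a beta distribution with variance $\bar\mu_i(1-\bar\mu_i)/(N_i+3)$.

Jensen's inequality gives $\mathbb E\sqrt{\bar\mu_i(1-\bar\mu_i)}\ge\pi/8$. Two applications of the Cauchy-Schwarz inequality now yield
$$\mathcal E_N^2\ge\Big(\frac\pi8\Big)^2\sum_i\frac{\nu(i)}{\mathbb EN_i+3}\ge\Big(\frac\pi8\Big)^2\frac{\big(\sum_i\sqrt{\nu(i)}\big)^2}{4N}\ge\frac{c\log^2N}{N}.\qquad\square$$

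## APPENDIX

We prove part 1 of Theorem 1. Throughout, $1\le p<2$ and $q=p/2<1$.

**Upper bound.** Let $\gamma(ds)$ be the multiple of $s^{-1-q}ds$ for which $y^q=\int_0^\infty(1-e^{-sy})\,\gamma(ds)$. For a bounded random function $Z$ and $x>0$, define
$$\Psi_x(Z)=\int\!\!\int\min\big\{1,\ x\,\mathbb E\big(1-e^{-sZ(\theta)^2}\big)\big\}\,\gamma(ds)\,\nu(d\theta).$$
For $u\in[0,1]$, the number $1-(1-u)^M$ lies between $\frac12\min\{1,Mu\}$ and $\min\{1,Mu\}$. For independent copies of $Z$, it follows that
$$\tfrac12\Psi_M(Z)\le\mathbb E\int\Big(\sum_{j=1}^MZ_j^2\Big)^q d\nu\le\Psi_M(Z).\tag{12}$$

The functional $\Psi_x$ is concave in the law of $Z$, increasing in $x$, and homogeneous of degree $p$ in $Z$. Also $\Psi_1(Z)=\mathbb E\|Z\|_p^p$. For $\kappa\ge1$,
$$\Psi_x(Z-Z')\le4\Psi_x(Z)+4\Psi_x(Z'),\qquad \Psi_{x/\kappa}(Z)\le\kappa^{-q}\Psi_x(Z).\tag{13}$$
The first inequality uses $|Z-Z'|\le2\max\{|Z|,|Z'|\}$. The second uses $(1-e^{-y})/\kappa\le1-e^{-y/\kappa}$.

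Fix $\lambda>\Lambda_N$ and $\ell\ge1$. By (1) and (12), for every $P$ some rule satisfies
$$\frac{\mathbb E[\text{cost}]}{n_\ell}+\frac{\Psi_{M_\ell}(R)}{2(M_\ell\lambda)^p}<3 .$$
For each rule, the left side is concave in $P$, and it is continuous by dominated convergence. Lemma 1 gives a distribution on finitely many rules. Draw $A_\ell$ from it *once*, and keep that rule for all replications.

Write $R^\ell$ for the residual of $A_\ell$. For every $P$, averaging over the draw gives expected cost at most $3n_\ell$ and
$$\mathbb E\,\Psi_{M_\ell}(R^\ell)\le C(M_\ell\lambda)^p.\tag{14}$$
In particular, the budget calculation (8) still applies.

The constant rule $A_0\equiv f_0$ also satisfies (14). To see this, apply (1) to the law $(P+\delta_{f_0})/2$. There is a rule of expected cost at most $1/2$ with $\Psi_{M_0}(R)\le2(M_0\lambda)^p$. With probability at least $1/2$ it returns a function $g$ without any evaluation. Since $\max\{|Y-g|,|f_0-g|\}\ge|Y-f_0|/2$, we have
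$$\mathbb E\big(1-e^{-sR^2}\big)\ge\tfrac14\,\mathbb E_P\big(1-e^{-s(Y-f_0)^2/4}\big).$$
This gives $\Psi_{M_0}(Y-f_0)\le32(M_0\lambda)^p$.

Given the drawn rules, the $X_t$ in the procedure are independent and identically distributed. Put $\kappa=12L$ and $D_\ell=R^{\ell-1}-R^\ell$. By (12) and (13), conditionally on the rules,
$$\mathbb E\int G_T^q\,d\nu\le\Psi_T(X_1)\le\sum_\ell\rho_\ell^{-p}\,\Psi_{M_\ell/\kappa}(D_\ell)\le\sum_\ell\Big(\frac{\kappa T}{M_\ell}\Big)^p\kappa^{-q}\,\Psi_{M_\ell}(D_\ell).$$
By (13) and (14), the average of the right side is at most $CL\kappa^q(T\lambda)^p$.

Symmetrization and Jensen's inequality bound $\mathbb E|\sum_t(X_t-\mathbb EX_t)|^p$ by $2^p\,\mathbb EG_T^q$ at each point, again conditionally on the rules. The sampling error is therefore at most $CL^{1/p+1/2}\lambda$. The bias contributes at most $C\lambda$, by (14) with $\ell=L$. □

**Lower bound.** The residuals in (6) can depend on each other through the procedure's choices, whereas (1) requires independent residuals. We bridge this gap by taking medians.

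Use the rule $A$ and the function $S$ from Section 4. Let $k$ be a positive multiple of $4$ with $2^{k/2}\ge M$. Let $A^*$ return the pointwise median of $k$ independent runs of $A$ on the same input. Its expected cost under $P$ is at most $kN/M$.

Fix $\theta$ and suppress it from the notation. Let $R^{(i)}$ and $S^{(i)}$ come from run $i$, and let $R^*$ be the residual of $A^*$. Put $u=(128\,\mathbb ES^p)^{1/p}$. If $u=0$, then $R^*=0$ almost surely, so assume $u>0$.

Let $U_1$ and $U_2$ be the $(k/4)$th largest values of
$$|R^{(i)}|\,\mathbf 1\{S^{(i)}\le u\}\qquad\text{and}\qquad S^{(i)}\,\mathbf 1\{S^{(i)}>u\},$$
respectively. At least half the runs have $|R^{(i)}|\ge|R^*|$, and always $|R^{(i)}|\le S^{(i)}$. Hence $|R^*|\le\max\{U_1,U_2\}$. Since $I$ is uniform,
$$\mathbb EU_1^2\le4\,\mathbb E\big[R^2\mathbf 1\{S\le u\}\big]=\frac4M\,\mathbb E\big[S^2\mathbf 1\{S\le u\}\big]\le\frac{4u^2}{M}.$$

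For $t\ge u$, put $\alpha=\mathbb P(S>t)\le1/128$ and
$$\alpha(f)=\frac1M\sum_j\mathbb P(S>t\mid f_j=f).$$
This is the probability that one run on input $f$ has $S>t$. The variables $\mathbb P(S>t\mid f_j)-\alpha$ are projections of one indicator onto mutually orthogonal subspaces, because the $f_j$ are independent. Bessel's inequality and convexity give $\operatorname{Var}\alpha(f)\le\alpha/M$. By Chebyshev's inequality,
$$\mathbb P\big(\alpha(f)>1/64\big)\le C\alpha/M .$$

If $\alpha(f)\le1/64$, the probability that at least $k/4$ runs have $S>t$ is at most
$$2^k\alpha(f)^{k/4}\le64\cdot2^{-k/2}\alpha(f)\le64\,\alpha(f)/M .$$
Thus $\mathbb P(U_2>t)\le C\,\mathbb P(S>t)/M$ for $t\ge u$. The same holds for $0\le t<u$, since $U_2$ is either zero or larger than $u$. Integration gives $\mathbb EU_2^p\le C\,\mathbb ES^p/M$.

For $M$ independent copies of $R^*$, concavity and subadditivity of $y^q$ now give
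$$\mathbb E\Big(\sum_j(R_j^*)^2\Big)^q\le\big(M\,\mathbb EU_1^2\big)^q+M\,\mathbb EU_2^p\le C\,\mathbb ES^p .$$
Integrating over $\theta$ and using (6), we obtain
$$r(kN/M,M)\le C\varepsilon\qquad\text{whenever }2^{k/2}\ge M.\tag{15}$$

Finally, let $M\le4N$ and $k=4(L+3)$, so that $2^{k/2}\ge kM$. Split $kM$ residuals into $k$ groups of size $M$. Concavity of $y^q$ gives $r(n,M)\le\sqrt k\,r(n,kM)$. Applying (15) with $kM$ in place of $M$ yields $r(N/M,M)\le C\sqrt L\,\varepsilon$. □
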